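\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{cor}[defi]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pmd}{\mathcal{P}_{\mathrm{md}}}
\newcommand{\Pind}{\mathcal{P}_{\mathrm{ind}}}
\newcommand{\CVaR}{\mathbb{P}\text{-}\mathrm{CVaR}_{\varepsilon}}
\newcommand{\tor}[1]{\|#1\|_{\mathbb{T}}}

\title{\bf Pathwise Risk-Aware Invariance of Linear Systems:\\
The Sharp Cost of Martingale Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

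\begin{document}
\maketitle

\begin{abstract}
This paper bounds the worst-case Conditional Value-at-Risk (CVaR) of the largest squared output along a trajectory of a discrete-time linear system of order $n$.
The disturbance is a martingale difference sequence of which only the unconditional covariance is known.
The risk is compared with a benchmark computed from the peaks of the impulse responses.
For exponentially stable time-invariant or periodic systems, this benchmark is asymptotically the exact worst case under independent disturbances.
Assuming only that the free output responses are bounded, the risk from a zero initial state is shown to exceed the benchmark by a factor $O(n)$ for time-invariant systems and $O(n\log n)$ for time-varying systems, uniformly in the horizon and the decay rates.
Both orders are attained by exponentially stable single-input single-output systems, the second by a periodic one.
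The bounds give conditions under which a whole output trajectory stays in a prescribed set.
\end{abstract}

\section{Introduction}\label{sec:intro}
A safety constraint is usually broken as soon as it is violated once.
The risk that matters in such cases is that of the worst moment of an operation.
It often has to be assessed with little knowledge of the disturbance, whose tails may be heavy and whose intensity may depend on the past.

Kishida \cite{Kis22} defined stability, ultimate boundedness, and positive invariance through the worst-case Conditional Value-at-Risk (CVaR) \cite{RocU00,ZymKR13} over all disturbances with given first two moments.
Those definitions constrain each time instant separately, and the results there assume $\|A\|<1$.
Adding the bounds over time does control the trajectory, but the sum involves the steady-state covariance, which diverges as a pole approaches the unit circle.

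The usual tools for whole trajectories are supermartingales and barrier certificates \cite{Kus67,PraJP07}; see \cite{LouC26} for finite-horizon safety with moment information on the initial uncertainty.
For linear systems, maximal inequalities that do not depend on the horizon hold when the dynamics contract a Hilbert norm \cite{Kot82} or a $2$-smooth norm \cite{NeeV20}.
However, such a norm may fit the constraint poorly.
Invariant ellipsoids can overestimate the peak of an impulse response by a factor close to $2n-1$ \cite{BoyEFB94}, which is a loss of order $n^2$ in the squared output.
In infinite dimensions, Veraar and van Winden \cite{VerW26} recently showed that the maximal inequality can fail, even for an exponentially stable analytic semigroup.

This paper determines the largest possible loss in dimension $n$, up to absolute constants.
Let $\Gamma_T^2$ be the sum of the squared impulse-response peaks over a horizon $T$, defined in \eqref{eq:gamma}.
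For a system with bounded free output responses, started at zero and driven by martingale differences with a given covariance, we prove that the worst-case CVaR of $\max_{t\le T}\|y_t\|^2$ at level $\varepsilon$ is at most a constant times
\begin{align*}
n\,\frac{\Gamma_T^2}{\varepsilon}\quad\text{(time-invariant)},\qquad
n\log(2n)\,\frac{\Gamma_T^2}{\varepsilon}\quad\text{(time-varying)}.
\end{align*}
Neither order can be improved.
In particular, the logarithm is a real cost of time variation, even when the variation is periodic and known in advance.

The proofs borrow the good-$\lambda$ method \cite{Bur73}, sequential chaining \cite{RakST15}, and the idea of describing a hypothesis by the mistakes of a learner \cite{BenPS09}.
They rest on three further ingredients: a near-periodicity property of the powers of a contraction, an estimator for time-varying systems that needs fewer than $2n$ corrections, and a system with fewer than $2N$ states from which a disturbance gains $N\log_2N$ times.

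Section \ref{sec:pre} sets up the problem and collects basic tools.
Sections \ref{sec:lti} and \ref{sec:ltv} prove the two upper bounds.
Section \ref{sec:inv} applies them to positive invariance and shows that they are sharp, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$.
A general norm is written $|\cdot|$ and its dual norm $|\cdot|_*$.
For $a\in\R$, $a^+=\max\{a,0\}$, and $\tor{a}$ is the distance from $a$ to $2\pi\Z$.
The letter $c$ stands for positive absolute constants that may change from line to line.
For a complex polynomial $p(z)$, $\|p\|_1$ is the sum of the moduli of its coefficients.
Polynomials act on sequences $f:\Z_{\ge0}\to\mathbb{C}$ through $(zf)(t)=f(t+1)$, so that $\|pf\|_\infty\le\|p\|_1\|f\|_\infty$.

\subsection{System Model}
The system under study is
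\begin{align}
x_{t+1}=A_tx_t+E_tw_t,\qquad y_t=C_tx_t,\qquad t\in\Z_{\ge0},\label{eq:sys}
\end{align}
with state $x_t\in\R^n$ and deterministic matrices.
The dimensions of the disturbance $w_t$ and of the output $y_t$ are arbitrary.
Let $\Phi(t,s)=A_{t-1}\cdots A_s$, $\Phi(s,s)=I$, and $G_{t,s}=C_t\Phi(t,s+1)E_s$ for $t>s$.
The standing assumption is that the free output responses are bounded:
\begin{align}
\sup_{t\ge s}\|C_t\Phi(t,s)\|<\infty\quad\text{for every }s.\label{eq:bdd}
\end{align}
For a covariance $\Sigma_w\succ0$, define
\begin{align}
\gamma_s^2=\sup_{\E w=0,\ \E ww^\top=\Sigma_w}\E\Big[\sup_{t>s}\|G_{t,s}w\|^2\Big],
\qquad \Gamma_T^2=\sum_{s=0}^{T-1}\gamma_s^2.\label{eq:gamma}
\end{align}
For a scalar disturbance, $\gamma_s^2=\Sigma_w\sup_{t>s}\|G_{t,s}\|^2$.
In general, $\gamma_s^2\le\mathrm{Tr}(Y\Sigma_w)$ whenever $Y\succeq G_{t,s}^\top G_{t,s}$ for all $t>s$.

\subsection{Conditional Value-at-Risk}
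As in \cite{Kis22}, let $\mathcal P$ be the set of laws of $(w_t)$ with $\E w_t=0$, $\E w_tw_t^\top=\Sigma_w$, and $\E w_sw_t^\top=0$ for $s\ne t$.
Let $\Pmd\subset\mathcal P$ consist of the martingale difference laws, that is, those with $\E[w_t\mid w_0,\dots,w_{t-1}]=0$.
Their conditional covariances are not prescribed.
Let $\Pind\subset\Pmd$ consist of the laws under which the $w_t$ are independent.

\begin{defi}[Pathwise worst-case CVaR]
For an integrable loss $Y$ and $\varepsilon\in(0,1)$, let
$\CVaR[Y]=\inf_{\beta\in\R}\{\beta+\varepsilon^{-1}\E_\PP(Y-\beta)^+\}$ \cite{RocU00}.
The pathwise worst-case CVaR of \eqref{eq:sys} over a set of laws $\mathcal Q$ is
\begin{align*}
R_T(\mathcal Q)=\sup_{\PP\in\mathcal Q}\CVaR\Big[\max_{0\le t\le T}\|y_t\|^2\Big],\qquad x_0=0.
\end{align*}
\end{defi}
It follows directly from the definition that, for $Y\ge0$,
\begin{align}
\CVaR[Y]\le\E_\PP Y/\varepsilon,\quad\text{with equality if }\PP(Y>0)\le\varepsilon.\label{eq:cvar}
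\end{align}

\subsection{Useful Results}\label{sec:useful}
A \emph{chain} is a sequence of normed spaces $X_t$ of dimension at most $n$ with linear contractions $A_t:X_t\to X_{t+1}$.
Its response to inputs $d_t\in X_t$, and the peak of this response, are
\begin{align*}
x_t=\sum_{s=1}^t\Phi(t,s)d_s,\qquad x^\star=\max_{0\le t\le T}|x_t|.
\end{align*}
The system \eqref{eq:sys} defines a chain.
Let $X_t$ be $\R^n$ with the seminorm $\sup_{\tau\ge t}\|C_\tau\Phi(\tau,t)x\|$, modulo its kernel, and let $d_t=E_{t-1}w_{t-1}$.
Then $\|y_t\|\le|x_t|$ and $\E|d_t|^2\le\gamma_{t-1}^2$.
By \eqref{eq:cvar}, if the inequality
\begin{align}
\E(x^\star)^2\le\kappa\sum_{t=1}^T\E|d_t|^2\label{eq:max}
\end{align}
holds for all square-integrable martingale differences $d_t$, then $R_T(\Pmd)\le\kappa\Gamma_T^2/\varepsilon$.
If $A_t$ and $C_t$ are constant, the chain consists of one space and one contraction.

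A \emph{sign input} has the form $d_t=\sigma_tb_t$ for some filtration $(\F_t)$.
Here $b_t$ is predictable, that is, $\F_{t-1}$-measurable, and $\sigma_t$ is an $\F_t$-measurable uniform sign independent of $\F_{t-1}$.
Put $a_t=\sum_{s\le t}|b_s|^2$ and call $a_T$ the \emph{energy}.
The first lemma combines two standard arguments \cite{Bur73,PenG99}.

\begin{lem}[Reduction to sign inputs]\label{lem:red}
Fix a chain, $T$, and $K\ge1$.
If $\E x^\star\le K$ for every sign input whose energy is surely at most $1$, then \eqref{eq:max} holds with $\kappa=cK^2$.
\end{lem}
\begin{proof}
First take a square-integrable sign input.
Let $\lambda>0$ and $\eta=1/(16K)$, and let $\mu$ be the first time with $|x_\mu|>\lambda$.
The sign input $d_t\mathbf 1\{t>\mu,\ a_t\le\eta^2\lambda^2\}$ has energy at most $\eta^2\lambda^2$.
On the event $\{x^\star>2\lambda,\ a_T\le\eta^2\lambda^2\}$ we have $|x_\mu|\le(1+\eta)\lambda$, so by contractivity the peak response to this input exceeds $(1-\eta)\lambda$.
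The hypothesis and Markov's inequality, applied conditionally on each value of $\mu$, give
\begin{align*}
\PP(x^\star>2\lambda,\ a_T\le\eta^2\lambda^2)\le\frac{K\eta}{1-\eta}\PP(x^\star>\lambda)\le\frac18\PP(x^\star>\lambda).
\end{align*}
Integration against $2\lambda\,d\lambda$ yields $\frac14\E(x^\star)^2\le\frac18\E(x^\star)^2+\eta^{-2}\E a_T$, which is \eqref{eq:max}.

Now let $(d_t)$ be general.
Given the whole sequence, draw independent $d_t'$ from the conditional laws of $d_t$ given $d_1,\dots,d_{t-1}$.
These have conditional mean zero, so by Jensen's inequality replacing $d_t$ with $d_t-d_t'$ does not decrease $\E(x^\star)^2$.
Given $(d_s,d_s')_{s<t}$, the vector $d_t-d_t'$ is symmetric.
Take independent signs $\sigma_t$, put $b_t=\sigma_t(d_t-d_t')$, and let $\F_{t-1}$ be generated by $b_t$ and $(d_s,d_s',\sigma_s)_{s<t}$.
Then $d_t-d_t'=\sigma_tb_t$ is a sign input, and $\E|b_t|^2\le4\E|d_t|^2$.
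\end{proof}

\begin{lem}[Finite families]\label{lem:fin}
Let $h^1,\dots,h^m$ be real predictable sequences and let $v>0$.
Let $Z$ be the maximum of $|\sum_{s\le t}\sigma_sh_s^i|$ over all $i$ and $0\le t\le T$ such that $\sum_{s\le t}(h^i_s)^2\le v$.
Then $\|Z\|_{L^4}\le c\sqrt{v\log(2m)}$.
\end{lem}
\begin{proof}
The process $\exp(\lambda\sum_{s\le t}\sigma_sh^i_s-\frac{\lambda^2}2\sum_{s\le t}(h_s^i)^2)$ is a positive supermartingale.
Its maximal inequality with $\lambda=\pm u/v$ gives $\PP(Z>u)\le\min\{1,2me^{-u^2/(2v)}\}$.
Integrate this bound.
\end{proof}

Both upper bounds measure time by the energy spent.
For a sign input with energy at most $1$ and an integer $N\ge1$, define the \emph{sampling instants}
\begin{align}
t_0=0,\qquad t_k=\min\{t:a_t\ge k/N\}\ \ (1\le k\le N),\qquad t_{N+1}=T+1,\label{eq:inst}
\end{align}
where $\min\emptyset=T+1$.
The $k$-th \emph{gap} is $\{t:t_k<t<t_{k+1}\}$.
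Each gap carries energy at most $1/N$, and the $N$-th gap carries none.
The events $\{t_k=t\}$ belong to $\F_{t-1}$.

\section{Linear Time-Invariant System}\label{sec:lti}
In this section, $A$ is a contraction of a normed space of dimension at most $n$, and $|\cdot|$ also denotes the operator norm.
We first describe the powers of $A$ and then bound the risk.

\subsection{Near Periodicity}
The next lemma says that, to a fixed accuracy, $A^t$ is determined by $O(n)$ phases of $t$ and by which of $O(n)$ intervals contains $t$.
The conditioning of the eigenvectors plays no role.

\begin{lem}[Near periodicity]\label{lem:per}
There is an absolute constant $L_0$ such that the following holds for every integer $L\ge L_0$.
There are a set $\Omega\subset\R$ of at most $cnL^2$ frequencies and a partition of $\Z_{\ge0}$ into at most $cnL^2$ intervals such that
\begin{align*}
|A^t-A^{t'}|\le c\,2^{-L/2}
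\end{align*}
whenever $t,t'$ lie in the same interval and $\tor{\omega(t-t')}\le2^{-L}$ for all $\omega\in\Omega$.
\end{lem}
\begin{proof}
Put $\delta=2^{-L}$, which is as small as needed when $L_0$ is large.
Write the eigenvalues, with multiplicity, as $\lambda_i=|\lambda_i|\zeta_i$ with $\zeta_i=e^{\mathrm{i}\omega_i}$.
Let $\ell_i=1/(1-|\lambda_i|)\in[1,\infty]$ and
\begin{align*}
\mathcal B=\{h\in\Z_{>0}:\tor{\omega_ih}\le\delta\text{ for all }i\}.
\end{align*}

\emph{Step 1: Regular scales.}
For $k\in\Z_{\ge0}$, \emph{scale} $k$ is the interval $[4^k,4^{k+1})$.
It is \emph{empty} if it does not meet $\mathcal B$.
Suppose that $k_1,\dots,k_m$ are distinct empty scales.
The distance between two different subset sums of $2\cdot4^{k_1},\dots,2\cdot4^{k_m}$ lies in one of these scales, so it is not in $\mathcal B$.
Cut the circle into $2^{L+3}$ equal arcs, each shorter than $\delta$.
The $2^m$ subset sums then have their phase vectors in different products of arcs.
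Hence there are at most $n(L+3)$ empty scales.

Place a mark at each empty scale, and a mark at $\lfloor\log_4\ell_i\rfloor$ for each finite $\ell_i$.
There are at most $n(L+4)$ marks, counted with multiplicity.
Call $k$ \emph{regular} if, for every integer $R\ge1$, the interval $[k-R,k+R]$ contains at most $R/L$ marks.
Every irregular scale is the center of an interval that violates this condition.
By the Vitali covering lemma, the triples of a disjoint family of these intervals cover all irregular scales.
Thus there are at most $9nL(L+4)$ irregular scales.

We claim that if $k_0\le k$ and all of $k_0,\dots,k$ are regular, then, with $S_0=4^{k_0}$ and $S=4^k$,
\begin{align}
|A^{S_0+h}-A^{S_0}|\le c\sqrt\delta\qquad\text{for all }h\in\mathcal B\text{ with }h<4S.\label{eq:claim}
\end{align}
Fix $f(t)=\langle\theta,A^tb\rangle$ with $|\theta|_*\le1$ and $|b|\le1$.
Then $\|f\|_\infty\le1$ and $\prod_i(z-\lambda_i)f=0$.
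No mark lies in $[k_0,k]$.
Call an eigenvalue \emph{fast} if its mark is below $k_0$, and \emph{slow} otherwise.

\emph{Step 2: Removing the fast eigenvalues.}
In this step, number the fast eigenvalues $i=1,2,\dots$ by decreasing $\ell_i$.
Regularity of $k_0$ gives $1\le\ell_i\le4\delta^{2i}S_0$.
Therefore $m_i=\lfloor2^{-i}S_0\rfloor\ge2^{-i-1}S_0$, and
$|\lambda_i|^{m_i}\le e^{-m_i/\ell_i}\le\ell_i/m_i\le8(2\delta^2)^i$.
The polynomial
\begin{align*}
q(z)=z^{S_0-\sum_im_i}\prod_{i\text{ fast}}(z^{m_i}-\lambda_i^{m_i})
\end{align*}
thus satisfies $\|q-z^{S_0}\|_1\le e^{32\delta^2}-1\le\delta$.
The sequence $f_1=qf$ is annihilated by $\prod_{i\text{ slow}}(z-\lambda_i)$, and
\begin{align}
\|f_1-z^{S_0}f\|_\infty\le\delta,\qquad\|f_1\|_\infty\le2.\label{eq:fast}
\end{align}

\emph{Step 3: Moving the slow eigenvalues to the unit circle.}
Now number the slow eigenvalues $i=1,\dots,j$ by increasing $\ell_i$.
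Regularity of $k$ gives $\ell_i\ge M_i$, where $M_i=\delta^{-2i}S$.
Consequently $|\lambda_i|^{-M_i}\le4$ and $|\lambda_i-\zeta_i|\le1/M_i$.
The polynomial $p_i(z)=M_i^{-1}\sum_{t=0}^{M_i-1}(z/\lambda_i)^t$ satisfies
\begin{align*}
p_i(\lambda_i)=1,\quad\|p_i\|_1\le4,\quad\|(z-\lambda_i)p_i\|_1\le5/M_i,\quad\|(z-\zeta_i)p_i\|_1\le9/M_i.
\end{align*}
Define $v_i=p_if_i$ and $f_{i+1}=f_i-v_i$.
Since $z-\lambda_i$ divides $1-p_i$, we have $f_{j+1}=0$, so $f_1=\sum_iv_i$.
Also $\|f_i\|_\infty\le2\cdot5^{i-1}$.
The bounds on $p_i$ and $(z-\zeta_i)p_i$ give, for $t\ge0$,
\begin{align*}
|v_i(t)-\zeta_i^tv_i(0)|\le4\cdot5^i\min\{1,t/M_i\}\le4(5\sqrt\delta)^i(t/S)^{1/4}.
\end{align*}
Hence the trigonometric polynomial $g(t)=\sum_iv_i(0)\zeta_i^t$, defined on all of $\Z$, satisfies
\begin{align}
|g(t)-f_1(t)|\le40\sqrt\delta\,(t/S)^{1/4},\qquad t\ge0.\label{eq:slow}
\end{align}

\emph{Step 4: A Bernstein inequality for $g$.}
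Such an inequality requires control of $g$ at negative times, and the nonempty scales provide it.
For $t\in\Z$, let $\varphi(t)=2^{\nu(t)}$, where $\nu(t)$ counts the nonempty scales $k'\ge k$ with $4^{k'+1}\le|t|$.
This weight is nondecreasing in $|t|$ and equals $1$ for $|t|<4S$.
It has three further properties.
\begin{itemize}
\item[(a)] If $H\ge1$, $\rho\ge1$, and $|t|\le\rho H$, then $\varphi(t)\le2\sqrt\rho\,\varphi(H)$.
Indeed, $(H,\rho H]$ contains at most $1+\log_4\rho$ powers of $4$.
\item[(b)] $(|t|/S)^{1/4}\le\sqrt2\,\varphi(t)$.
Indeed, if $4^{k+R}\le|t|<4^{k+R+1}$ with $R\ge0$, regularity of $k$ gives $\nu(t)\ge R/2$.
\item[(c)] For each $t<0$ there is $H\in\mathcal B$ with $H\ge|t|$ and $\varphi(H)\le2\varphi(t)$.
Take $H$ in the first nonempty scale $k'\ge k$ with $4^{k'}\ge|t|$.
Every scale $k''$ counted by $\nu(H)$ has $4^{k''}<|t|$, so $\nu(H)\le\nu(t)+1$.
\end{itemize}
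Let $W=\sup_{t\in\Z}|g(t)|/\varphi(t)$, which is finite because $g$ is bounded.
By \eqref{eq:fast}, \eqref{eq:slow}, and (b), $|g(t)|\le3\varphi(t)$ for $t\ge0$.

Fix a Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and let $\psi_r=\delta\psi(\delta r)$ for $r\in\Z$.
By Poisson summation, $\sum_r\psi_re^{-\mathrm{i}r\xi}=1$ when $\tor{\xi}\le\delta$.
For $H\in\mathcal B$, it follows that
\begin{align*}
g(t+H)-g(t)=\sum_{r\in\Z}(\psi_{r+1}-\psi_r)\,g(t-rH).
\end{align*}
Since $|\psi_{r+1}-\psi_r|\le c\delta^2(1+\delta|r|)^{-2}$, we have $\sum_r|\psi_{r+1}-\psi_r|\sqrt{1+|r|}\le c\sqrt\delta$.
With (a), this yields
\begin{align}
|g(t+H)-g(t)|\le c\sqrt\delta\,W\varphi(H),\qquad H\in\mathcal B,\ |t|\le H.\label{eq:bern}
\end{align}
For $t<0$, take $H$ from (c).
Then $0\le t+H\le H$, so \eqref{eq:bern} gives $|g(t)|\le(6+c\sqrt\delta\,W)\varphi(t)$.
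Thus $W\le6+c\sqrt\delta\,W$, and $W\le12$ for small $\delta$.
Now \eqref{eq:bern} with $t=0$ and $H=h<4S$ gives $|g(h)-g(0)|\le c\sqrt\delta$.
Together with \eqref{eq:fast} and \eqref{eq:slow}, this proves \eqref{eq:claim}.

\emph{Step 5: The partition.}
Let $\Omega$ consist of the $\omega_i$ and of the numbers $4^{-k}$ for irregular $k$.
Cut $\Z_{\ge0}$ so that a new interval starts at $4^{k_0}$ whenever $k_0$ begins a maximal run of regular scales.
The required counts follow from Step 1.

Let $t'<t$ satisfy the hypothesis, and put $h=t-t'$.
Then $h\in\mathcal B$.
Moreover, $h$ lies in a regular scale, because $\tor{4^{-k}h}\ge1$ for $h$ in scale $k$.
This is impossible in the first interval, so the interval of $t$ and $t'$ starts at some $S_0=4^{k_0}$.
Since $h$ is smaller than the start of the next interval, if there is one, $h<4^{k+1}$ for some $k$ in the run of $k_0$.
Finally, $|A^t-A^{t'}|\le|A^{S_0+h}-A^{S_0}|$ by contractivity, and \eqref{eq:claim} applies.
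\end{proof}

\subsection{Pathwise Risk Bound}
\begin{thm}[Time-invariant systems]\label{thm:lti}
There is an absolute constant $c_1$ such that \eqref{eq:max} holds with $\kappa=c_1n$ for every contraction of a normed space of dimension at most $n$.
In particular, if \eqref{eq:bdd} holds and $A_t$ and $C_t$ are constant, then for all $T$ and $\varepsilon$,
\begin{align*}
R_T(\Pmd)\le c_1\,n\,\Gamma_T^2/\varepsilon.
\end{align*}
\end{thm}
\begin{proof}
By Lemma \ref{lem:red}, it suffices to show $\E x^\star\le c\sqrt n$ for a sign input with energy at most $1$.
For each outcome, choose $\tau\le T$ and $|\theta|_*\le1$ with $x^\star=\langle\theta,x_\tau\rangle$.
Then
\begin{align*}
x^\star=\sum_{s=1}^T\sigma_s\langle F_s,b_s\rangle,
\end{align*}
where $F_s=(A^{\tau-s})^*\theta$ for $s\le\tau$ and $F_s=0$ for $s>\tau$.
The sequence $F$ depends on the future.
We approximate it by members of small families of predictable sequences.

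Fix $L\ge L_0$ and apply Lemma \ref{lem:per}.
Add the negative integers as one more interval, so that there are $J\le cnL^2$ intervals.
Use the sampling instants \eqref{eq:inst} with $N=2^LJ$.
The \emph{code} of the outcome consists of
\begin{itemize}
\item a point $\hat\theta$ within $2^{-L}$ of $\theta$, from a fixed net of the dual unit ball with at most $(3\cdot2^L)^n$ points;
\item for each $\omega\in\Omega$, a phase $\phi_\omega$ with $\tor{\omega\tau-\phi_\omega}\le2^{-L-1}$, from a fixed grid of $2^{L+3}$ points;
\item for $k=0,\dots,N$, the interval $I_k$ that contains $\tau-t_k$.
\end{itemize}
The sequence $(I_k)$ is monotone, so it has at most $\binom{N+J}{J}\le e^{cLJ}$ possible values.
Hence there are at most $\exp(cnL^3)$ codes.

Any fixed code defines a predictable sequence in the dual unit ball, as follows.
At time $s$, take the largest $k$ with $t_k\le s$.
Find the least $r\ge0$ in $I_k$ with $\tor{\omega(r+s)-\phi_\omega}\le2^{-L-1}$ for all $\omega\in\Omega$.
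Output $(A^r)^*\hat\theta$, or $0$ if there is no such $r$.

Let $F^L$ be the output for the code of the actual outcome.
If $\tau-s\in I_k$, then $|F_s^L-F_s|_*\le c2^{-L/2}$ by Lemma \ref{lem:per}.
Otherwise $s$ lies in a gap during which the lag $\tau-s$ enters a new interval.
There are fewer than $J$ such gaps, and their total energy is at most $J/N=2^{-L}$.
Therefore
\begin{align}
\sum_{s=1}^T\langle F_s^L-F_s,b_s\rangle^2\le c\,2^{-L}.\label{eq:l2}
\end{align}
With $F^{L_0-1}=0$, it follows that
\begin{align*}
x^\star=\sum_{L\ge L_0}\ \sum_{s=1}^T\sigma_s\langle F_s^L-F_s^{L-1},b_s\rangle.
\end{align*}
The coefficients of the $L$-th inner sum come from one of at most $\exp(cnL^3)$ predictable sequences, indexed by pairs of codes.
By \eqref{eq:l2}, their squares sum to at most $c2^{-L}$.
Lemma \ref{lem:fin} now gives
$\E x^\star\le c\sum_{L\ge L_0}\sqrt{2^{-L}nL^3}\le c\sqrt n$.
\end{proof}

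\section{Linear Time-Varying System}\label{sec:ltv}
A general chain has no eigenvalues to work with.
In this section, Lemma \ref{lem:per} is replaced by an estimator that always selects the longest-lived explanation of its data.

\subsection{An Estimator with Few Corrections}
Fix a chain and $T$, and put $\eta=1/(16n^2)$ and $\delta=\eta^2/(16n^2)$.
In each $X_t$ choose an Auerbach basis $(e_{t,i})_i$.
Thus $|e_{t,i}|=1$ and $|\theta|_*\le n\max_i|\langle\theta,e_{t,i}\rangle|$ for all $\theta\in X_t^*$.

A \emph{candidate} is a pair $(\tau,\theta)$ with $\tau\le T$ and $\theta$ in the unit ball of $X_\tau^*$.
Its value at a time $s\le\tau$ is $\theta_s=\Phi(\tau,s)^*\theta$, which has norm at most $1$.
A \emph{record} is a triple $(t,i,v)$ with $v\in\delta\Z\cap[-1,1]$.
A candidate \emph{fits} the record if $\tau\ge t$ and $|\langle\theta_t,e_{t,i}\rangle-v|\le\delta$.
For each finite list of records that some candidate fits, fix one fitting candidate with the largest $\tau$, and call it the \emph{estimate} for the list.

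Consider a target candidate $(\tau,\theta)$ and start with the empty list.
Suppose the current estimate $(\hat\tau,\hat\theta)$ has $|\langle\theta_t-\hat\theta_t,e_{t,i}\rangle|>\eta$ for some $t\le\tau$ and some $i$.
A \emph{correction} appends a record $(t,i,v)$ that the target fits.
Since the target fits every list obtained in this way, every estimate satisfies $\hat\tau\ge\tau$.

\begin{lem}[Number of corrections]\label{lem:corr}
For any target, fewer than $2n$ successive corrections are possible.
\end{lem}
\begin{proof}
Suppose there are $2n$ corrections, with records $(s_l,i_l,v_l)$.
Let $\hat\theta^j$ be the estimate just before the $j$-th correction.
The $2n\times2n$ matrix
\begin{align*}
D_{jl}=\langle\theta_{s_l}-\hat\theta^j_{s_l},e_{s_l,i_l}\rangle
=\langle\theta-\hat\theta^j_\tau,\Phi(\tau,s_l)e_{s_l,i_l}\rangle
\end{align*}
has rank at most $n$.
Its entries satisfy $|D_{jl}|\le2$, $|D_{jj}|>\eta$, and $|D_{jl}|\le2\delta$ for $l<j$.
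Its upper triangular part $U$ has $\|U\|\le4n$ and $\|U-D\|\le4n\delta$.
Hence the $n$ smallest singular values of $U$ are at most $4n\delta$, and
\begin{align*}
\eta^{2n}<|\det U|\le(4n)^n(4n\delta)^n=\eta^{2n},
\end{align*}
a contradiction.
\end{proof}

\subsection{Pathwise Risk Bound}
\begin{thm}[Time-varying systems]\label{thm:ltv}
There is an absolute constant $c_2$ such that \eqref{eq:max} holds with $\kappa=c_2n\log(2n)$ for every chain.
In particular, if \eqref{eq:bdd} holds, then for all $T$ and $\varepsilon$,
\begin{align*}
R_T(\Pmd)\le c_2\,n\log(2n)\,\Gamma_T^2/\varepsilon.
\end{align*}
\end{thm}
\begin{proof}
For the given chain and horizon, let $K$ be the supremum of $\|x^\star\|_{L^4}$ over the sign inputs with energy at most $1$.
It is finite, since $x^\star\le\sqrt T$.
By Lemma \ref{lem:red}, it suffices to show $K\le c\sqrt{n\log(2n)}$.

Take such an input and the sampling instants \eqref{eq:inst} with $N=(16n)^4$.
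Let $Y_k$ be the peak response to the input restricted to the $k$-th gap, and let $Y=\max_kY_k$.
Since $\|Y_k\|_{L^4}\le K/\sqrt N$ and $Y_N=0$,
\begin{align}
\|Y\|_{L^4}\le N^{-1/4}K=K/(16n).\label{eq:gaps}
\end{align}

For each outcome, choose a target $(\tau,\theta)$ with $x^\star=\langle\theta,x_\tau\rangle=\sum_{s\le\tau}\sigma_s\langle\theta_s,b_s\rangle$.
Visit the instants $t_k\le\tau$, $k\ge1$, in order, and at each one make corrections with time $t_k$ for as long as possible.
The resulting estimate satisfies
\begin{align}
|\theta_{t_k}-\hat\theta_{t_k}|_*\le n\eta=1/(16n).\label{eq:acc}
\end{align}
The code of the outcome is the list of its records, with each time $t_k$ replaced by the index $k$.
By Lemma \ref{lem:corr}, there are at most $\exp(cn\log(2n))$ codes.

For a fixed code, let $F_s$ be the value at time $s$ of the estimate for the records with $t_k\le s$, or $0$ if this is undefined.
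The sequence $F$ is predictable, and $|F_s|_*\le1$.
Let $Z$ be the maximum of $|\sum_{s\le t}\sigma_s\langle F_s,b_s\rangle|$ over all codes and all $t\le T$.
Lemma \ref{lem:fin} gives $\|Z\|_{L^4}\le c\sqrt{n\log(2n)}$.

For the actual code, the correction times split $[1,\tau]$ into at most $2n$ intervals, on each of which one estimate $\hat\theta$ is used.
Let $[p,q]$ be one of them and put $\xi_s=\theta_s-\hat\theta_s$.
If $u$ is the last sampling instant in $[p,q]$, then \eqref{eq:acc} gives
\begin{align*}
\sum_{s=p}^u\sigma_s\langle\xi_s,b_s\rangle=\langle\xi_u,x_u-\Phi(u,p-1)x_{p-1}\rangle\le\frac{x^\star}{8n}.
\end{align*}
The remaining times in $[p,q]$ form an initial segment of a gap.
This is also true if $[p,q]$ contains no sampling instant, which can happen only when $p=1$.
Their contribution is at most $|\xi_q|_*Y\le2Y$.
Summing over the intervals,
\begin{align*}
x^\star\le Z+\tfrac14x^\star+4nY.
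\end{align*}
Taking $L^4$ norms and using \eqref{eq:gaps} gives $K\le c\sqrt{n\log(2n)}+K/2$, as required.
\end{proof}

\begin{rem}
Both theorems hold with any norm on the output, since only \eqref{eq:max} is used.
They fail if $\Pmd$ is replaced by the set $\mathcal P$ of all uncorrelated laws.
For $n=1$ and $A=C=E=\Sigma_w=1$ we have $\Gamma_T^2=T$, while Menshov's orthonormal systems \cite{KasS89} have $\E\max_{t\le T}y_t^2\ge cT\log^2T$.
Multiply such a system by an independent variable equal to $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each and to $0$ otherwise.
Then \eqref{eq:cvar} gives $R_T(\mathcal P)\ge cT\log^2T/\varepsilon$.
\end{rem}

\section{Positive Invariance and Sharpness}\label{sec:inv}
\subsection{Positive Invariance}
The two theorems allow the maximum over time to be placed inside the risk constraint of \cite{Kis22}.

\begin{cor}[Pathwise invariance]
Assume \eqref{eq:bdd}.
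Let $\kappa=c_1n$ if $A_t$ and $C_t$ are constant, and $\kappa=c_2n\log(2n)$ otherwise.
For an initial state $x_0$, let $r_0=\max_{t\le T}\|C_t\Phi(t,0)x_0\|$.
If $r\ge r_0+\Gamma_T\sqrt{\kappa/\varepsilon}$, then
\begin{align*}
\sup_{\PP\in\Pmd}\CVaR\Big[\max_{t\le T}\|y_t\|^2-r^2\Big]\le0.
\end{align*}
Moreover, under every law in $\Pmd$, $\|y_t\|\le r$ for all $t\le T$ with probability at least $1-\varepsilon$.
\end{cor}
\begin{proof}
Let $Y$ be the peak of the output from the zero state.
Then $\max_t\|y_t\|\le r_0+Y$ and $\E Y^2\le\kappa\Gamma_T^2$.
Markov's inequality gives the second claim.
For the first, use $(r_0+Y)^2\le(1+\alpha^2)r_0^2+(1+\alpha^{-2})Y^2$, the coherence of CVaR, and \eqref{eq:cvar}, and then optimize over $\alpha>0$.
\end{proof}

\subsection{Independent Disturbances}
The following result explains the role of $\Gamma_T$.

\begin{prop}[Independent disturbances]\label{prop:ind}
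Suppose $\|G_{t,s}\|\le M\lambda^{t-s}$ for all $t>s$, with $\lambda\in(0,1)$. Then
\begin{align*}
\sqrt{\varepsilon R_T(\Pind)}=\Gamma_T+O(T^{1/4}),
\end{align*}
where the implied constant depends on $M$, $\lambda$, and $\Sigma_w$.
\end{prop}
\begin{proof}
Let $v_s=w_s\mathbf 1\{\|w_s\|>T^{1/4}\}$, so that $\E\|v_s\|=O(T^{-1/4})$.
The output due to $w_s-v_s$ is surely $O(T^{1/4})$.
The squared peak due to $v_s$ is at most
\begin{align*}
\sum_{s<T}\sup_{t>s}\|G_{t,s}w_s\|^2+\sum_{t\le T}\ \sum_{s,s'<t,\ s\ne s'}\|G_{t,s}\|\|G_{t,s'}\|\|v_s\|\|v_{s'}\|.
\end{align*}
By independence, its mean is at most $\Gamma_T^2+O(\sqrt T)$.
With \eqref{eq:cvar}, this gives the upper bound.

For the lower bound, take $w_s=\chi_su_s/\sqrt p$ with all variables independent.
Here $\chi_s$ is Bernoulli with mean $p\le\varepsilon/T$, and $u_s$ nearly attains the supremum in \eqref{eq:gamma}.
Equality holds in \eqref{eq:cvar}.
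Keeping only the outcomes with exactly one nonzero $\chi_s$, $s<T$, and letting $p\to0$ gives
\begin{align*}
\varepsilon R_T(\Pind)\ge\sum_{s<T}\E\max_{s<t\le T}\|G_{t,s}u_s\|^2.
\end{align*}
By exponential decay, the restriction $t\le T$ lowers this sum by $O(1)$.
Hence $\varepsilon R_T(\Pind)\ge\Gamma_T^2-O(1)$.
\end{proof}

For an exponentially stable time-invariant or periodic system with a nonzero impulse response, $\Gamma_T^2$ grows linearly in $T$, and so
\begin{align}
R_T(\Pind)=(1+o(1))\,\Gamma_T^2/\varepsilon.\label{eq:asym}
\end{align}
For such systems, Theorems \ref{thm:lti} and \ref{thm:ltv} bound the long-run cost of dropping independence.

\subsection{Extremal Examples}
\begin{thm}[Sharpness]\label{thm:sharp}
There is an absolute constant $c_3>0$ such that, for every $n$, there are single-input single-output systems of order $n$, with $\Sigma_w=1$, having the following properties for all $\varepsilon\in(0,1)$.
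\begin{itemize}
\item[(i)] One is time-invariant, has $\|A\|<1$, and satisfies
$\liminf_{T\to\infty}R_T(\Pmd)/R_T(\Pind)\ge c_3n$.
\item[(ii)] The other is periodic and exponentially stable, and satisfies
$\liminf_{T\to\infty}R_T(\Pmd)/R_T(\Pind)\ge c_3n\log(2n)$.
\end{itemize}
The same bounds hold with $\Gamma_T^2/\varepsilon$ in place of $R_T(\Pind)$.
\end{thm}
\begin{proof}
By \eqref{eq:asym}, the two normalizations are equivalent.
The ratio is at least $1$, so we may assume $n\ge4$.

It suffices to construct one finite burst of disturbances.
Let the system have period $p$, with $p=1$ in case (i).
Let $v_0,\dots,v_{q-1}$ be martingale differences whose variances sum to at most $V$ over each residue class modulo $p$.
Suppose their response has $\E\max_{t\le q}y_t^2\ge B$.
Start the burst at a time chosen uniformly among the $m_T=\lfloor(T-q)/p\rfloor+1$ multiples of $p$ in $[0,T-q]$.
Multiply it by $\chi\sqrt{m_T/(V\varepsilon)}$, where $\chi$ is an independent Bernoulli variable with mean $\varepsilon$.
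The result is a martingale difference sequence with variances at most $1$, and equality holds for it in \eqref{eq:cvar}.
Add independent centered noise to make every variance $1$.
By Jensen's inequality, this does not lower the CVaR. Thus
\begin{align}
\varepsilon R_T(\Pmd)\ge m_TB/V.\label{eq:burst}
\end{align}

\emph{Proof of (i).}
We use widely spaced time constants, as in the example on ellipsoids in \cite{BoyEFB94}.
For a large integer $R$, let $D_i=R^{2(n-i)}$ and
\begin{align*}
A=\mathrm{diag}\big(e^{-1/(RD_i)}\big)_{i=1}^n,\qquad E=(1,\dots,1)^\top,\qquad C=(1,-1,1,\dots).
\end{align*}
The number $CA^tE$ is an alternating sum of nonincreasing terms, so it lies in $[0,1]$, and $\Gamma_T^2\le T$.
As $R\to\infty$, uniformly for $t\in[D_i,2D_i]$, it tends to $1$ if $i$ is odd and to $0$ if $i$ is even.

Let $m=\lfloor n/2\rfloor$ and $s_1=0$.
For $j=1,\dots,m$, apply an independent sign $\sigma_j$ at time $s_j$.
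Set $s_{j+1}=s_j+D_{2j-1}$ if $\sigma_j=1$, and $s_{j+1}=s_j+D_{2j}$ otherwise.
The burst is zero at all other times, so its total variance is $V=m$.
The lag $s_{m+1}-s_j$ lies between the $j$-th waiting time and twice that time.
Hence the output at time $s_{m+1}+1$ tends to the number of positive signs as $R\to\infty$.
For large $R$ we can take $B=m^2/5$, and \eqref{eq:burst} proves (i).

\emph{Proof of (ii).}
Let $N=2^L$ be the largest power of two with $2N\le n$, and let $M=NL$.
Then $M\ge cn\log(2n)$.

\emph{Step 1: A sequence of $M$ readings.}
Let $\xi$ be uniform on $[0,1)^N$, and fix offsets $\delta_1,\dots,\delta_M\in[0,1)$.
Process the dyadic blocks $\beta$ of $\{1,\dots,N\}$ recursively: first the left half $\beta'$, then the right half $\beta''$, and then $\beta$ itself.
Each block produces a vector $\rho_\beta\in[0,1)^{\beta}$.
For a singleton, $\rho_{\{i\}}=\xi_i$.
For a larger block, form
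\begin{align}
u_\beta=\tfrac34(\rho_{\beta'}+\rho_{\beta''},\ \rho_{\beta'}-\rho_{\beta''})\label{eq:fly}
\end{align}
and read its entries one at a time.
If $u_j$ is the $j$-th entry read overall, its \emph{symbol} is $k_j=\lfloor u_j+\delta_j\rfloor\in\{-1,0,1,2\}$.
The corresponding entry of $\rho_\beta$ is $u_j+\delta_j-k_j$.
There are $M$ readings in total.

On a set where all symbols are constant, the final vector $\rho_{\{1,\dots,N\}}\in[0,1)^N$ is an affine function of $\xi$ whose determinant has modulus $(9/8)^{M/2}$.
Such a set has probability at most $(8/9)^{M/2}$, so the Shannon entropies satisfy
\begin{align}
\sum_{j=1}^MH(k_j\mid k_{<j})\ge\frac M2\log\frac98.\label{eq:ent}
\end{align}
Put $\bar k_j=k_j-\E[k_j\mid k_{<j}]$.
We claim that the offsets can be chosen so that
\begin{align}
\sum_{j=1}^M\E[u_j\bar k_j]\ge cM.\label{eq:gain}
\end{align}
Average over independent uniform offsets, as in dithered quantization \cite{GraS93}.
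Let $(u_j',k_j')$ be a conditionally independent copy of $(u_j,k_j)$ given $k_{<j}$ and the offsets, and let $\Delta_j=u_j-u_j'$.
The pair $(u_j,u_j')$ is independent of $\delta_j$.
The floor function is monotone, and $\int_0^1\lfloor u+\delta\rfloor\,d\delta=u$.
Hence, with the offsets included in the expectations,
\begin{align*}
\E[u_j\bar k_j]=\tfrac12\E[\Delta_j(k_j-k_j')]=\tfrac12\E\Delta_j^2,\qquad
\PP(k_j\ne k_j')\le\E|k_j-k_j'|=\E|\Delta_j|.
\end{align*}
Since $x\log(1/x)\le\sqrt{x(1-x)}$ on $[0,1]$ and there are four symbols, the average of $H(k_j\mid k_{<j})$ is at most $2\PP(k_j\ne k_j')^{1/2}\le2(\E\Delta_j^2)^{1/4}$.
By \eqref{eq:ent} and concavity, $\sum_j\E\Delta_j^2\ge cM$.
This proves the claim, and we fix offsets that satisfy \eqref{eq:gain}.

\emph{Step 2: Bounded extensions of the readings.}
The symbol strings of positive probability form a tree of depth $M$.
Identify each node with the set of those $\xi$ that produce it.
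Fix a path from the root to a leaf, and let $Q_\beta$ be its node at the moment when block $\beta$ is completed.
Attach to this node the function $\xi_i\mathbf 1_{Q_\beta}$ if $\beta=\{i\}$, and the function $\mathbf 1_{Q_\beta}$ otherwise.
The functions attached to a node do not depend on the path through it, and each path carries $2N-1$ of them.

Along the fixed path, define functions on the whole cube as follows.
Let $\tilde\rho_{\{i\}}=\xi_i\mathbf 1_{Q_{\{i\}}}$.
Define $\tilde u_\beta$ from $\tilde\rho_{\beta'}$ and $\tilde\rho_{\beta''}$ by \eqref{eq:fly}, and let
\begin{align*}
\tilde\rho_\beta=\tilde u_\beta+(\delta_\beta-k_\beta)\mathbf 1_{Q_\beta},
\end{align*}
where $\delta_\beta$ and $k_\beta$ list the offsets and the path's symbols for block $\beta$.
By induction, $\tilde u_\beta=u_\beta$ on $Q_{\beta''}$ and $\tilde\rho_\beta=\rho_\beta$ on $Q_\beta$.

All entries of these functions are bounded by $3$ in absolute value, again by induction.
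On $Q_{\beta'}$, the entries of $\tilde\rho_{\beta'}$ lie in $[0,1)$.
Outside $Q_{\beta'}$, the function $\tilde\rho_{\beta''}$ vanishes, since it is built from functions attached at or below that node.
In both cases the entries of $\tilde u_\beta$ are bounded by $\frac34(1+3)=3$.
Finally, $\tilde\rho_\beta$ equals $\rho_\beta$ on $Q_\beta$ and $\tilde u_\beta$ elsewhere.

For a node $s$ of depth $j-1<M$, let $r_s$ be the entry of $\tilde u_\beta$ that corresponds to reading $j$.
It depends only on $s$, satisfies $|r_s|\le3$, and equals $u_j$ on $s$.
It is a linear combination of the functions attached to $s$ and its ancestors.

\emph{Step 3: The system.}
Number the nodes $0,\dots,p-1$ in depth-first order, with parents before their children, and use these numbers as times.
For $s<t$, let $g_{t,s}$ be the mean of $r_s$ over $t$ if $t$ is a leaf and $s$ is not, and let $g_{t,s}=0$ otherwise.

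For each node $a$, the matrix $[g_{t,s}]_{s<a\le t}$ has rank at most $2N-1$.
Indeed, an earlier node that is not an ancestor of $a$ has no leaves from time $a$ onward, so its attached functions vanish on those leaves.
The columns are therefore spanned by the leaf means of the functions attached to the ancestors of $a$.

The standard realization \cite{DewV98} now applies.
The state at time $a$ is the vector $(\sum_{s<a}g_{t,s}w_s)_{a\le t<p}$, which lies in the column space of this matrix.
The output is its first entry.
The update drops that entry and adds $(g_{t,a})_{t>a}w_a$.
Choosing bases and padding with zeros gives a system of order $n$ with $G_{t,s}=g_{t,s}$.
We take $A_{p-1}=0$ and $E_{p-1}=0$, and repeat the system with period $p$.
It is then exponentially stable.

\emph{Step 4: The burst.}
If $s$ has depth $j-1<M$, let $v_s=\bar k_j\mathbf 1\{\xi\in s\}$.
At leaves, let $v_s=0$.
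These are martingale differences for the filtration that reveals each symbol when its node is reached.
Indeed, the event $\{\xi\in s\}$ is known before time $s$, and on it only $k_{<j}$ has been revealed.
Also $\sum_s\E v_s^2=\sum_j\E\bar k_j^2\le9M/4$.

Let $\tau$ be the leaf that contains $\xi$.
Then $y_\tau=\sum_j\E[u_j\mid k_1,\dots,k_M]\,\bar k_j$.
By \eqref{eq:gain}, $\E y_\tau\ge cM$, so we can take $B=cM^2$.
Finally, multiply $E_s$ by $(\E v_s^2)^{1/2}$ in every period, and normalize each nonzero $v_s$ to unit variance.
The response is unchanged, $V=1$, and $\Gamma_T^2\le\lceil T/p\rceil\cdot9\cdot9M/4$.
By \eqref{eq:burst}, $\liminf_T\varepsilon R_T(\Pmd)/\Gamma_T^2\ge cM$, which proves (ii).
\end{proof}

\begin{rem}
Both examples use the freedom of the disturbance to choose its intensity from its own past.
No lower bound is claimed for the smaller class in which the conditional covariance is fixed.
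The constants $c_1$, $c_2$, and $c_3$ have not been optimized.
\end{rem}

\section{Conclusion}\label{sec:conc}
This paper extended the worst-case CVaR analysis of linear systems from single time instants to whole trajectories.
For martingale difference disturbances with a known covariance and systems with bounded free output responses, the pathwise risk is controlled by the peaks of the impulse responses, with a factor that depends only on the state dimension.
The best such factor has order $n$ for time-invariant systems and order $n\log n$ for time-varying systems.
These are also the largest long-run costs of dropping independence among exponentially stable time-invariant and periodic systems, respectively.

\end{document}
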